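# Finite-time extinction of Brownian Fleming–Viot systems in Lipschitz domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fleming–Viot system is the particle interpretation of the Feynman–Kac flow of a Brownian motion killed outside a domain. It is known to live forever in Lipschitz domains whose Lipschitz constant is small. We prove that this restriction cannot be removed. For any $d\geq3$ and $N\geq3$, we construct a Lipschitz body $K\subset\mathbb R^d$ such that, in a smooth bounded domain from which $K$ has been removed, the $N$-particle system suffers infinitely many deaths in finite time. This happens almost surely, from every initial configuration, and the extinction time has an exponential tail. The proof uses a third-order perturbation analysis of the selection mechanism, which allows us to steer the particles sideways into a tilted edge, together with boundary estimates that do not depend on the Lipschitz constant.

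## 1 Introduction

### 1.1 Feynman–Kac models and objectives

#### 1.1.1 General notation

We fix integers $d\geq3$ and $\bar N\geq3$. The number of particles is $N\in\{3,\dots,\bar N\}$, and $m:=N-1$. Points are written $x=(x_1,\dots,x_d)$, and $e_1,\dots,e_d$ is the canonical basis. Configurations are written $\mathbf x=(x^1,\dots,x^N)$, and $\mathbf x^{i\leftarrow j}$ is obtained from $\mathbf x$ by replacing $x^i$ with $x^j$.

Brownian motion $B$ has generator $\Delta$; the usual normalization differs by a linear time change. A *Lipschitz domain* is a bounded connected open set which, near each boundary point and in suitable orthonormal coordinates, is the region above a Lipschitz graph. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(d,\bar N)$ and may change from line to line.

#### 1.1.2 Feynman–Kac models with hard obstacles

Let $\zeta$ be the exit time of $B$ from an open set $D$. At integer times, the measures $\eta_t:=\mathrm{Law}(B_t\mid\zeta>t)$ form a Feynman–Kac flow with potential function $G(x)=\mathbb P_x(\zeta>1)$.

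The *Fleming–Viot system* approximates this flow with $N$ Brownian particles. When a particle leaves $D$, it dies and restarts at the position of one of the other $m$ particles, chosen uniformly. Tracing parents backwards assigns to each particle a continuous *ancestral line*. Since $\zeta$ has no finite atom, deaths occur one at a time, at times $\tau_1<\tau_2<\cdots$. The system is defined up to $\tau_\infty:=\lim_k\tau_k$, and *extinction* is the event $\{\tau_\infty<\infty\}$.

#### 1.1.3 Objectives of the article

Del Moral and Gerber (2026) show that a Feynman–Kac flow confined by its potential functions is stable under local perturbations, uniformly in time. A Lipschitz domain provides such confinement. The super-level sets of $G$ are compact, the killed heat kernel is positive and continuous, and the flow has a fixed point, so their conditions (A1) and (A2) hold.

The Fleming–Viot system is the continuous-time counterpart of their killing/regeneration scheme. We ask whether the confinement of the flow passes to this particle system, at least to the extent that $\tau_\infty=\infty$. Bieniek, Burdzy and Finch (2012) proved that it does when the Lipschitz constant is small. We show that in general it does not.

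### 1.2 Main results

**Theorem A.** *There is a subset $K$ of the unit ball of $\mathbb R^d$, which is the closure of a Lipschitz domain, with the following property. Let $\Omega$ be a bounded $C^2$ domain containing the closed unit ball. Then $D:=\Omega\setminus K$ is a Lipschitz domain, and there are constants $c_D,C_D>0$ such that, for $3\leq N\leq\bar N$,*
$$\sup_{\mathbf x\in D^N}\mathbb P_{\mathbf x}(\tau_\infty>t)\leq C_D\,e^{-c_Dt},\qquad t\geq0 .$$

By scaling, the obstacle may be arbitrarily small and placed anywhere in a given smooth domain.

The theorem is sharp in two respects. Extinction is impossible for $N=2$ in every bounded domain (Kwaśnicki, 2024). For $N\geq3$ it is impossible in bounded $C^1$ domains (Bieniek, Burdzy and Finch, 2012, Theorem 5.1).

The mechanism is local, and a disconnected boundary plays no role in it.

**Theorem B.** *There is a compact convex set $\Gamma\subset\partial K$ of dimension $d-2$ such that, in any connected open set that coincides with $\mathbb R^d\setminus K$ near $\Gamma$, extinction has positive probability from every configuration. In particular, this holds in a domain $\{(x',x_d):x'\in Q,\ f(x')<x_d<b\}$, where $Q$ is a cube and $f<b$ is Lipschitz.*

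The construction is as follows. A wedge with a tilted edge $\Gamma$ is filled with a self-similar forest of thin vertical needles. The needles act as a killing rate, which we modulate slightly in the horizontal directions. Selection turns the modulation into a horizontal velocity proportional, to leading order, to $(N-1)(N-2)$. No vertical force is needed, because horizontal motion alone can bring the particles to a tilted edge. This is what allows the boundary to be a graph.

### 1.3 Related work and novelty

The system is studied by Burdzy, Hołyst and March (2000), who stated non-extinction for arbitrary domains. Their proof contains an error. Non-extinction was later established under an interior ball condition (Löbus, 2009), and for Lipschitz constants below a threshold $c(N,d)$ that increases to $(d-1)^{-1/2}$ as $N\to\infty$ (Bieniek, Burdzy and Finch, 2012). Related sufficient conditions are given by Grigorescu and Kang (2012). For time-uniform convergence in smooth domains, see Cardaliaguet et al. (2026).

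Bieniek, Burdzy and Pal (2012) obtained extinction for diffusions with a singular drift, by following the particles down a sequence of scales.

The closest work is that of Lin and Lu (2026a). For each $N\geq3$, they construct a bounded connected open subset of $\mathbb R^3$ in which the Brownian system can become extinct. Their Theorem 1.1 asserts no regularity of the boundary. Homogenization already appears in their paper, and circulation effects for $N\geq3$ are the subject of Lin and Lu (2026b). The existence of a Brownian counterexample, and the threshold $N=3$, are thus due to them. To our knowledge, no Lipschitz counterexample was known.

Three ingredients are specific to the Lipschitz setting.

1. *Horizontal steering.* We compute the velocity created by a small periodic perturbation of the killing rate (Section 2), and use it to direct the particles with vertical needles only.
2. *Recovery from failures.* With a bounded Lipschitz constant, the needles cannot become finer relative to their scale. The descent then has a fixed chance of failing at every scale, and we must restart it from arbitrary configurations.
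3. *Boundary estimates free of the Lipschitz constant.* The cost of restarting must not depend on how thin the needles are. Section 3 obtains this from a tail bound on the lifetime of a single particle.

We borrow three classical ideas: transport by an asymmetric periodic structure (Reimann, 2002), perturbed test functions (Papanicolaou, Stroock and Varadhan, 1977), and the replacement of a killing rate by small obstacles (Rauch and Taylor, 1975; Cioranescu and Murat, 1997). The versions that we need are proved below.

### 1.4 Organization of the article

Section 2 contains the perturbation analysis, and Section 3 the boundary estimates. Section 4 constructs the obstacle, Section 5 proves Theorems A and B, and Section 6 lists open questions. Appendix A is an index of notation, and Appendix B contains the longer proofs.

**Reading guide.** Sections 2 and 3 are independent. Section 5 uses only Section 3 and the statements of Lemma 4.1 and Proposition 4.4.

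## 2 Perturbation analysis

### 2.1 Description of the model

In this section the particles move in $\mathbb R^d$ and are killed at rate $m\,a(x)$. The generator of the system is
$$LF(\mathbf x)=\sum_i\Delta_{x^i}F(\mathbf x)+\sum_{i\neq j}a(x^i)\big(F(\mathbf x^{i\leftarrow j})-F(\mathbf x)\big).$$

Let $W(t):=2\cos t+2\sin2t$. Fix $\kappa>0$ and a finite set $\mathcal K$ of vectors of the form $\kappa8^ne_i$, with $n\in\mathbb Z$ and $i\in\{1,2\}$. A *ratchet rate* is a function
$$a(x)=a_0\Big(1+\varepsilon\sum_{k\in\mathcal K}\alpha_kW(k\cdot x+\theta_k)\Big).$$
Here $\varepsilon>0$ is small and the phases $\theta_k$ are arbitrary. The parameter $a_0$ ranges over a fixed compact subset of $(0,\infty)$, and the $\alpha_k$ over a fixed bounded set. In this section, constants may also depend on these sets and on $\mathcal K$.

### 2.2 The velocity of the particle system

**Lemma 2.1.** *There is a continuous function $\nu\colon(0,\infty)\to\mathbb R$, depending only on $N$, such that*
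$$\nu(\kappa)=-\tfrac9{50}(N-1)(N-2)\,\kappa^{-7}+O(\kappa^{-9})\qquad\text{as }\kappa\to\infty,\tag{2.1}$$
*and such that the following holds. Define the velocity of a ratchet rate by*
$$v:=\sum_{k\in\mathcal K}\alpha_k^3\sqrt{a_0}\;\nu\big(|k|/\sqrt{a_0}\big)\,\frac k{|k|}.\tag{2.2}$$
*Then there is a smooth map $F\colon(\mathbb R^d)^N\to\mathbb R^d$ satisfying, for every $i$,*
$$|F-x^i|+|\nabla F|\leq C(1+\operatorname{diam}\mathbf x),\qquad |LF-\varepsilon^3v|\leq C\varepsilon^4(1+\operatorname{diam}\mathbf x).$$

*Proof.* See Appendix B.1. ∎

**Proposition 2.2.** *Let $\delta>0$. Start the system with rate $a$ from $\mathbf x$. Assume that, for each $i$, there is a ratchet rate $a_i$, with velocity $v_i$, such that $|a-a_i|\leq\varepsilon^8$ on the ball of radius $\varepsilon^{-5}$ around $x^i$. Then the following two properties hold with a probability that tends to one as $\varepsilon\to0$, uniformly in $\mathbf x$ and in the rates.*

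1. *The particles alive at time $\varepsilon^{-7}$ descend from a single initial particle.*
2. *At each time $t\leq\varepsilon^{-7}$, every descendant of $x^i$ is within $\delta\varepsilon^{-4}$ of $x^i+\varepsilon^3v_it$.*

*Proof.* See Appendix B.2. ∎

## 3 Estimates near a rough boundary

### 3.1 A condition on the lifetimes

Let $D$ be an open set and $\rho\geq0$ a $1$-Lipschitz function. We set
$$H(x):=\mathbb E_x[\zeta\wedge1],\qquad S(\mathbf x):=\sum_iH(x^i),\qquad R(\mathbf x):=\max_i\rho(x^i).$$
The function $H$ is continuous in $D$, and $H(B_t)\to0$ as $t\uparrow\zeta<\infty$. Note that a death never increases $R$. For $x\in D$ and $M\geq1$, we consider the following condition.

**(T)** For all $t\in(0,1]$, we have $\mathbb P_x(\zeta>t)\leq M\,H(x)/\sqrt t$.

**Lemma 3.1.** *Let $x\in D$, $r\in(0,1]$ and $M_0\geq1$. Assume that, in the closed ball of radius $r$ around $x$, we have $D=\{\phi>0\}$ with $\phi=\max\{0,\phi_1,\dots,\phi_l\}\leq M_0$. Assume that each $\phi_i$ is continuous with values in $[-\infty,\infty)$ and that, where it is finite, it is locally $C^{1,1}$ with $\Delta\phi_i\geq-M_0$ and $|\nabla\phi_i|\geq1/2$. Then (T) holds at $x$ with $M=CM_0r^{-2}$.*

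*Proof.* See Appendix B.3. ∎

No upper bound on $|\nabla\phi_i|$ is required. This is why our estimates do not depend on the Lipschitz constant.

### 3.2 Leaving the boundary

**Lemma 3.2.** *Start the system from $\mathbf x$, and assume that (T) holds with constant $M$ at every $x\in D$ such that $1/4\leq\rho(x)\leq R(\mathbf x)+1$. Let $\gamma:=cM^{-3}$, with $c$ small enough. With probability at least $9/10$, one of the events*
$$\text{extinction},\qquad R\leq1/2,\qquad S\geq\gamma$$
*occurs before time $1$ and before $R$ reaches $R(\mathbf x)+1$.*

*Proof.* See Appendix B.4. ∎

The next lemma allows one long-lived particle to take over the population.

**Lemma 3.3.** *Let $t>0$, and let $\mathcal E$ be a measurable set of paths $[0,t]\to D$. For $j\geq2$, let $\mathcal E_j$ be a measurable set of paths stopped on leaving $D$, which do so before time $t$. There is an event of probability at least*
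$$\mathbb P_{x^1}(\mathcal E)^N\prod_{j\geq2}\frac{\mathbb P_{x^j}(\mathcal E_j)}m$$
*on which each particle $j\geq2$ has its first life in $\mathcal E_j$, no other death occurs before $t$, and all the ancestral lines at time $t$ start from $x^1$ and belong to $\mathcal E$. Restricted to this event, the law of each particle at time $t$ has a density bounded by $t^{-d/2}$.*

*Proof.* Require that each particle $j\geq2$ has its first life in $\mathcal E_j$ and then chooses particle $1$ as its parent. These requirements are independent of the Brownian path $B$ of particle $1$. Condition on the ordered death times $t_1<\dots<t_m$, and let $Z_s:=\mathbb P_{x^1}(\mathcal E\mid B_u,\,u\leq s)$. The probability that all $N$ lines belong to $\mathcal E$ is $\mathbb E[Z_{t_1}\cdots Z_{t_m}Z_t]$. Conditioning successively on the past at $t_m,\dots,t_1,0$, Jensen's inequality bounds this below by $Z_0^N$. Each line is a Brownian path from $x^1$, which gives the density bound. ∎

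## 4 A class of obstacles

### 4.1 Construction

Let $y:=x_1+x_d$, $z:=x_2$ and $I:=\{1,\dots,d-1\}\setminus\{2\}$. We call $e_d$ the vertical direction. Consider the bounded convex polytope
$$P:=\big\{x:\ y\geq-1,\quad y\leq z,\quad y+20z+|x_j|\leq1\ \text{ for }j\in I\big\},$$
and set
$$K_0:=P\cap\{y\leq0\},\qquad\mathsf F:=P\cap\{y>0\},\qquad\Gamma:=P\cap\{y=z=0\}.$$
We call $\mathsf F$ the *forest*. From now on $\rho:=\operatorname{dist}(\cdot,\Gamma)$, so that $z\leq\rho\leq2z$ on $\mathsf F$.

We fix three smooth functions:

- $\chi\colon(0,\infty)\to[0,1]$, supported in $[1/2,16]$ and equal to $1$ on $[1,8]$;
- $\beta\colon\mathbb R\to\mathbb R$, compactly supported, with $\beta(s)=4s-2$ on $[0,1]$;
- $\iota\colon\mathbb R\to[-1,1]$, odd and non-decreasing, with $\iota'(0)>0$ and $\iota=1$ on $[1,\infty)$.

Using (2.1), we fix $\kappa$ such that $\nu<0$ on $[\kappa/2,\infty)$ for every $N\in\{3,\dots,\bar N\}$.

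For small $\varepsilon>0$, let $A:=\varepsilon^{-14}$ and $\omega:=\varepsilon^6$. On $\{z>0\}$, define
$$U:=\sum_{n\in\mathbb Z}\chi(8^nz)\Big(\beta(y/z)\,W(\kappa A8^nx_1)+W(\kappa A8^nx_2)\Big),$$
$$\psi:=\frac{y+z\,\iota\big(y/(\omega z)\big)}{1+\varepsilon U},\qquad\mu:=\frac{A^2}z .$$
The oscillating factors do not depend on $x_d$, and $\beta'$ has compact support. Hence, for small $\varepsilon$,
$$\partial_d\psi\geq1/2,\qquad\text{and }\psi\text{ has the sign of }y.\tag{4.1}$$

Next, let $h$ be a negative power of $2$. In the $(x_1,x_2)$-plane, cut each strip $\{2^n\leq z<2^{n+1}\}$ into dyadic squares of side $h2^n$. On a square with centre $q$ and side $l$, set
$$g(x):=\frac{\mu(q)\,l^2}{2\pi}\,\Theta\Big(\frac{2|(x_1,x_2)-q|}l\Big),\qquad\Theta(t):=\Big(\log\frac1t-\frac{1-t^2}2\Big)\mathbf 1_{t\leq1}.$$
We let $g:=0$ on $\{z\leq0\}$. On $\{z>0\}$, the function $g\geq0$ is locally $C^{1,1}$ away from the centres, where it is infinite. Away from the centres, its Laplacian $\mu_h$ equals $4\mu(q)/\pi$ on the inscribed discs and vanishes elsewhere. Therefore, locally on $\{z>0\}$ and as $h\to0$,
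$$\mu_h\to\mu\ \text{ weakly-}*\text{ in }L^\infty,\qquad g+|\nabla g|\to0\ \text{ in }L^{3/2}.\tag{4.2}$$

The obstacle is
$$K:=K_0\cup\{x\in\mathsf F:\ \psi(x)\leq g(x)\}.$$
We shall choose $\varepsilon$ first, and then $h$. A positive quantity is called *tame* if it lies between $\varepsilon^C$ and $\varepsilon^{-C}$ for some $C$ independent of $\varepsilon$ and $h$.

In the rest of this section, $D$ is any open set that coincides with $\mathbb R^d\setminus K$ near $\Gamma$. When we work in a dilated domain $D/r$, the functions $\rho$, $H$, $S$ and $R$ are those of the dilated picture. We take for $r$ a power of $8$, and use the identities $\psi(8x)=8\psi(x)$ and $g(8x)=8g(x)$.

**Lemma 4.1.** *For small $\varepsilon$ and any $h$, the following hold.*

1. *The set $K$ is the closure of a Lipschitz domain. Every point of $P\setminus K$ is joined to the exterior of $P$ by a vertical segment that avoids $K$.*
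2. *There is a tame $M$ such that, for all small $r$, condition (T) holds in $D/r$ with constant $M$ at every point where $1/4\leq\rho\leq9$.*

*Proof.* By (4.1), we have $K=P\cap\{y\leq Y(x_1,x_2)\}$. Here $Y=0$ for $z\leq0$, while for $z>0$, $Y$ is the minimum of $z$ and of the value of $y$ at which $\psi=g$. Where $Y<z$ we have $g\leq Cz$, so the distance to the nearest centre is at least $c(\varepsilon,h)z$. At such points $|\nabla g|+|\nabla\psi|\leq C(\varepsilon,h)$. By (4.1), and since $0\leq Y\leq z$ for $z>0$, the function $Y$ is Lipschitz.

The affine functions $y-z$ and $y+20z\pm x_j-1$ have vertical derivative $1$. Thus, on $\{y>-1\}$, the set $K$ is the region below a minimum of Lipschitz graphs. On $\{y<0\}$ it coincides with the convex set $P$. This proves part 1.

For part 2, apply Lemma 3.1 in the ball of radius $1/40$ around $x$. Include among the $\phi_i$ the affine functions whose positivity describes the exterior of $P/r$. If $z(x)\geq1/20$, add the function $\psi-g$. Its Laplacian $\Delta\psi-\mu_h$ is tamely bounded, its vertical derivative is at least $1/2$, and it is at most $C$. If $z(x)<1/20$, then $\rho>2z$ on the ball, which therefore misses the forest. In this case, add the function $y$. ∎

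From now on, $\gamma$ is the tame constant that Lemma 3.2 associates with this $M$.

### 4.2 The homogenized model

Dilate by $1/r$, with $r$ small, and move a point of $\Gamma/r$ to the origin. In any fixed ball, we obtain the construction of Section 4.1 with shifted phases and grids, and with $P$ replaced by
$$\{y\leq z,\quad y+20z\pm x_j\leq l_j^\pm\ \text{ for }j\in I\},\qquad l_j^\pm\in[0,\infty],\quad l_j^++l_j^-\geq100 .$$
We call any such set of data a *chart*, and keep the notation $P,K_0,\mathsf F,\Gamma,\psi,g$ in a chart. Every sequence of charts has a subsequence along which the phases and the $l_j^\pm$ converge.

In the *hard model* of a chart, particles die on $K$. In the *soft model*, they die on $K_0$ and are also killed at rate
$$V:=\mathbf 1_{\mathsf F}\,\mu/\psi .$$
We define a local length scale and a contraction factor by
$$\lambda(x):=\tfrac12\max\Big\{\operatorname{dist}(x,P),\ \varepsilon^8\min\{\operatorname{dist}(x,K_0),\,\omega\rho(x)\}\Big\},\qquad\log\Lambda:=\exp(\varepsilon^{-9}/2).$$
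Let $\mathcal S(C')$ be the event that $R<1/\Lambda$ at some time $t<C'$, and that up to this time no particle has touched $K_0$ or left the open ball $B(0,C')$.

**Proposition 4.2.** *In any chart, let $x$ satisfy $|x|\leq C$ and be at a tame distance from $K_0$. Start the soft model with all the particles in the closed ball of radius $\lambda(x)/10$ around $x$. There is a constant $C'$ such that, for small $\varepsilon$,*
$$\mathbb P(\mathcal S(C'))\geq\exp\big(-C'\varepsilon^{-8}\log(1/\varepsilon)\big).$$

*Proof.* See Appendix B.5. ∎

We say that a point is *clear* if $g\leq\sqrt h$ at this point. As $h\to0$, the volume of the non-clear points of any fixed ball tends to zero, uniformly over charts.

**Lemma 4.3.** *Fix $\varepsilon$, and let $h\to0$ along a convergent sequence of charts. Let $\mathbf x_h$ be configurations of clear points, converging to a configuration $\mathbf x$ with no point in the limiting set $K_0$. Then*
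$$\liminf_{h\to0}\mathbb P^{\rm hard}_{\mathbf x_h}(\mathcal S(C'))\geq\mathbb P^{\rm soft}_{\mathbf x}(\mathcal S(C')).$$

*Proof.* See Appendix B.6. ∎

### 4.3 A contraction estimate

**Proposition 4.4.** *There are choices of $\varepsilon$ and $h$, and constants $C_1\geq10$ and $p>0$, all independent of $D$, such that*
$$p\log\Lambda\geq\log(2C_1)\tag{4.3}$$
*and such that the following holds in $D/r$, for all small $r$. From any configuration with $R\leq9$ and $S\geq\gamma$, with probability at least $p$, the quantity $R$ falls below $1/\Lambda$ before time $C_1$ and before reaching $C_1$.*

*Proof.* *Step 1: choice of a leader.* The set $K_0$ is a convex body containing $\Gamma$. Hence each particle is within distance $C$ of a ball of radius $c$ contained in $K_0/r$. The continuous functions $p_j(t):=\mathbb P_{x^j}(\zeta\leq t)$ therefore satisfy $p_j(1)\geq c_1$, for some constant $c_1\in(0,1/2]$.

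Let $t_0:=\gamma/(4N)$, and let $t\in[t_0,1]$ be the smallest time at which $\min_jp_j(t)\geq c_1$. If $t>t_0$, some particle survives up to $t$ with probability $1-c_1$. If $t=t_0$, a particle with $H\geq\gamma/N$ survives up to $t$ with probability at least $\gamma/N-t_0=3t_0$. In either case, give this particle the label $1$.

Choose $C_0$ such that a Brownian motion travels a distance $C_0$ before time $t$ with probability at most $c_1t/2$. Then particle $1$ survives, and stays within $C_0$ of its starting point, with probability at least $t_0$. Each other particle dies before $t$, without travelling a distance $C_0$, with probability at least $c_1/2$.

*Step 2: gathering.* The position of particle $1$ at time $t$ has a density bounded by $t_0^{-d/2}$. By convexity, a layer of width $u$ around $K_0/r$ has volume at most $Cu$ in a ball of radius $C_0$. We may thus discard a layer of tame width, and cover what remains by a tame number of balls $B(x,\lambda(x)/10)$. Particle $1$ ends in one of these balls with tame probability.

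By Lemma 3.3, with tame probability all the particles are in this ball at time $t$, and $R\leq9+C_0$ up to that time. By the density bound in that lemma, for small $h$ we may also require that they are all clear.

*Step 3: descent.* Use the chart centred at the point of $\Gamma/r$ nearest to $x$. For fixed $\varepsilon$ and small $h$, the hard probability of $\mathcal S(C')$ is at least half the bound of Proposition 4.2, from every configuration produced by Step 2. Otherwise, a convergent subsequence of counterexamples with $h\to0$ would contradict Lemma 4.3.

The Markov property now gives the claim, with $C_1$ independent of $\varepsilon$ and $p=\exp(-C\varepsilon^{-8}\log(1/\varepsilon))$. Since $p\log\Lambda\to\infty$ as $\varepsilon\to0$, we can fix $\varepsilon$ so that (4.3) holds, and then fix $h$. ∎

## 5 Extinction

### 5.1 A local result

**Theorem 5.1.** *Let $D$ be an open set that coincides with $\mathbb R^d\setminus K$ near $\Gamma$. There is $r_1>0$ such that $\mathbb P_{\mathbf x}(\tau_\infty\leq1)\geq1/2$ whenever $R(\mathbf x)\leq r_1$.*

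*Proof.* Let $r_0>0$ be such that Lemma 4.1 and Proposition 4.4 apply for $r\leq r_0$. We divide time into stages. At the start of a stage with $R\leq r_0$, dilate by a power of $8$ so that $R\in(1,8]$. Run the system until one of the events of Lemma 3.2 occurs, or until the limit on time or on $R$ in that lemma is reached. We assign a number $\xi$ to the stage as follows.

- If $R\leq1/2$, the stage ends and $\xi:=-\log2$.
- If one of the two limits is reached first, the stage ends and $\xi:=\log9$.
- If $S\geq\gamma$, continue until $R<1/\Lambda$, or $R=C_1$, or a further time $C_1$ has elapsed. Set $\xi:=-\log\Lambda$ in the first case and $\xi:=\log C_1$ otherwise.

If extinction occurs during a stage, or if a stage starts with $R>r_0$, set $\xi:=-\log\Lambda$ for this stage and all the later ones.

A completed stage multiplies $R$ by at most $e^\xi$. It lasts at most $(1+C_1)R^2$, where $R$ is the undilated value at its start. By Lemma 3.2 and (4.3),
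$$\mathbb E[\xi\mid\text{past}]\leq\tfrac1{10}\log9-\tfrac9{10}\log2\leq-\tfrac13 .$$
The variables $\xi$ are bounded. By the Azuma–Hoeffding inequality, there is $C_2<\infty$ such that, with probability at least $1/2$,
$$\xi_1+\dots+\xi_n\leq C_2-n/4\qquad\text{for all }n\geq0 .$$

Take $r_1\leq r_0e^{-C_2}$ small enough. On the above event, no stage starts with $R>r_0$, and the stages have total duration $\tau\leq1$. Either extinction occurs during a stage, or all the stages are completed and $R\to0$ along their endpoints. In the second case we cannot have $\tau<\tau_\infty$, since all the particles would then reach $\Gamma\subset\partial D$ at the same instant $\tau$. In both cases $\tau_\infty\leq1$. ∎

*Proof of Theorem B.* In a connected open set, all the particles reach $\{\rho<r_1\}$ without dying with positive probability, and Theorem 5.1 then applies. By the proof of Lemma 4.1, $K$ is near $\Gamma$ the region below the graph of a globally defined Lipschitz function $f$. This gives the last assertion. ∎

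### 5.2 Almost sure extinction

*Proof of Theorem A.* Up to a final dilation, it is enough to consider $\Omega\supset P$. By Lemma 4.1, $D=\Omega\setminus K$ is connected and Lipschitz. We work in $D/r_1$, and constants may now depend on $D$.

Condition (T) holds with a single constant on $\{\rho\geq1/4\}$. To see this, apply Lemma 3.1 in balls of a small fixed radius. Near $K$, use the functions of Lemma 4.1. Near $\partial\Omega$, use the signed distance. Away from the boundary, use a positive affine function.

By Lemma 3.2, from any configuration and with probability at least $9/10$, we observe before time $1$ either extinction, or $R\leq1/2$, or $S\geq c$. In the last case some particle lies in $\{H\geq c/N\}$. This set is compact in $D/r_1$, because $H$ vanishes continuously on a Lipschitz boundary. From this set, a Brownian motion survives up to time $1$ and ends in $\{\rho<1/2\}$ with probability bounded below. Since the domain is bounded, every other particle dies before time $1$ with probability bounded below. By Lemma 3.3, the system then reaches $\{R\leq1/2\}$ with probability bounded below.

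Together with Theorem 5.1, this gives $T<\infty$ and $c>0$ such that $\mathbb P_{\mathbf x}(\tau_\infty\leq T)\geq c$ for every $\mathbf x$. By the Markov property, $\mathbb P_{\mathbf x}(\tau_\infty>nT)\leq(1-c)^n$. ∎

## 6 Concluding remarks

First, the needles must have codimension two for the particles to pass between them, and they must have one further direction along which to stand. Our construction therefore needs $d\geq3$, and it says nothing about planar Lipschitz domains.

Second, the obstacle contains infinitely many needles. The problem of Bieniek, Burdzy and Finch (2012) on polyhedra with $N\geq3$ is not settled here.

Third, our Lipschitz constant is very large and depends on $\bar N$. The smallest constant that permits extinction is unknown.

Finally, Grigorescu and Kang (2012) describe their admissible Lipschitz domains in terms of an integrable Martin kernel. We have not analysed the Martin kernel of our domain. Since an open half-space is free of obstacles at each point of $\Gamma$, we expect it to be integrable, so the exact scope of their criterion deserves a closer look.

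## Appendix A Index of notation

| Symbol | Description | Section |
|---|---|---|
| $\zeta$, $\tau_\infty$ | Lifetime of one particle, extinction time | 1.1 |
| $W$, $\nu$, $v$ | Wave profile, velocity coefficient, velocity | 2 |
| $H$, $S$, $R$ | Truncated mean lifetime, its sum, largest value of $\rho$ | 3.1 |
| $P$, $K_0$, $\mathsf F$, $\Gamma$ | Polytope, solid part, forest, edge | 4.1 |
| $A=\varepsilon^{-14}$, $\omega=\varepsilon^6$, $h$ | Frequency scale, layer width, needle spacing | 4.1 |
| $V$, $\lambda$, $\Lambda$ | Homogenized rate, local scale, contraction factor | 4.2 |

## Appendix B Proofs

### B.1 Proof of Lemma 2.1

By Brownian scaling we may take $a_0=1$. This multiplies all the wave vectors by a common factor, on which the coefficients below depend continuously. Write $a=1+\varepsilon\sum_pw_pe^{\mathrm ip\cdot x}$, where $p$ ranges over the vectors $\pm k$ and $\pm2k$, $k\in\mathcal K$. Then $L=L_0+\varepsilon J$, where $L_0$ is the generator for $a=1$ and
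$$J=\sum_pw_pJ_p,\qquad J_pF:=\sum_{i\neq j}e^{\mathrm ip\cdot x^i}\big(F(\mathbf x^{i\leftarrow j})-F(\mathbf x)\big).$$

*Step 1: correctors.* Let $[\,\cdot\,]$ denote the average over all permutations of the labels. Let $\mathcal A$ be the span of the functions
$$\Big[f\exp\Big(\mathrm i\sum_{l\leq n}k_l\cdot x^l\Big)\Big],\qquad n\leq N,$$
where $f$ is either $1$ or a coordinate of $x^l-x^{l'}$, with $l,l'\leq n$. This space is stable under $L_0$ and the $J_p$. Each of its elements, together with its gradient, is $O(1+\operatorname{diam}\mathbf x)$.

On such a function, $L_0$ acts as the Laplacian plus the merging of each pair among the $n$ particles at rate $2$. Indeed, copying a particle with label larger than $n$ does not change the average. Hence $L_0+\sum_l|k_l|^2+n(n-1)$ maps this function to a combination of functions with fewer particles or with $f$ of lower degree. The number $\sum_l|k_l|^2+n(n-1)$ is positive unless the function is constant.

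By induction, each element of $\mathcal A$ is annihilated, modulo constants, by a product of operators $L_0+s$ with $s>0$. So $L_0$ is invertible on $\mathcal A/\mathbb C$. We define $\mathcal GF$, modulo constants, and $\pi(F)\in\mathbb C$ by
$$-L_0\mathcal GF=F-\pi(F).$$
Then $\pi L_0=0$. Since $L_0$ preserves the total frequency $\sum_lk_l$, the functional $\pi$ vanishes when this frequency is not zero.

The barycentre $\bar x$ satisfies $L_0\bar x=0$ and $J\bar x\in\mathcal A^d$. Put $f_0:=\bar x$, $f_n:=\mathcal GJf_{n-1}$ and $v_n:=\pi(Jf_{n-1})$. Then $F:=\sum_{n=0}^3\varepsilon^nf_n$ satisfies
$$LF=\varepsilon v_1+\varepsilon^2v_2+\varepsilon^3v_3+\varepsilon^4Jf_3 .$$
It remains to identify $v_1$, $v_2$ and $v_3$.

*Step 2: reduction to one wave.* We have $v_1=0$, because no frequency is zero. In $v_2$, the terms $w_pw_{-p}\,\pi(J_{-p}\mathcal GJ_p\bar x)$ for $p$ and $-p$ cancel, by the symmetry $x\mapsto-x$. Next,
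$$v_3=\sum_{p+q+r=0}w_pw_qw_r\,\pi(J_r\mathcal GJ_p\mathcal GJ_q\bar x).$$
Three of our frequencies can sum to zero only if they lie on one axis. They are then signed powers of $2$ times $\kappa$, and so form a permutation of $\pm(k,k,-2k)$ with $k\in\mathcal K$. By reflection symmetry, the corresponding term is parallel to $k$.

We have $w_k^2w_{-2k}=\mathrm i\alpha_k^3$, and the symmetry $x\mapsto-x$ shows that opposite triples contribute equally. Thus $v_3$ has the form (2.2), with
$$\nu(\kappa)=2\sum\mathcal R(q,p,r),\qquad\mathcal R(q,p,r):=\pi\big(J_r\mathcal GJ_p\mathcal GJ_q(\mathrm i\bar x)\big).$$
Here the system is one-dimensional, and the sum is over the three orderings of $(\kappa,\kappa,-2\kappa)$.

*Step 3: identities.* Define
$$e(q):=[e^{\mathrm iqx^1}],\qquad e(p,q):=[e^{\mathrm ipx^1+\mathrm iqx^2}],$$
$$u(q):=[\mathrm i(x^2-x^1)e^{\mathrm iqx^1}],\qquad t(p,q):=[\mathrm i(x^3-x^1)e^{\mathrm ipx^1+\mathrm iqx^2}].$$
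Let $t_\pm:=t(p,q)\pm t(q,p)$, $r:=-p-q$ and $\Sigma:=p^2+q^2$. The description of $L_0$ in Step 1 gives
$$\begin{aligned}-L_0e(q)&=q^2e(q),\\ -L_0u(q)&=(q^2+2)u(q)-2q\,e(q),\\-L_0e(p,q)&=(\Sigma+2)e(p,q)-2e(-r),\\-L_0t_+&=(\Sigma+6)t_+-4u(-r)+2r\,e(p,q),\\-L_0t_-&=(\Sigma+2)t_--2(p-q)e(p,q).\end{aligned}\tag{B.1}$$
Listing the possible deaths and parents gives
$$\begin{aligned}J_q(\mathrm i\bar x)&=m\,u(q),\\ J_pe(q)&=m\big(e(p,q)-e(-r)\big),\\ J_pu(q)&=-m\,u(-r)+(m-1)t_++t_-.\end{aligned}\tag{B.2}$$
In particular, $\mathcal Gu(q)=\big(u(q)+\frac2qe(q)\big)/(q^2+2)$. With $\pi_r:=\pi J_r\mathcal G$, we obtain
$$\frac{\mathcal R(q,p,r)}m=\frac1{q^2+2}\,\pi_r\Big(-m\,u(-r)-\frac{2m}qe(-r)+\frac{2m}qe(p,q)+(m-1)t_++t_-\Big).\tag{B.3}$$

*Step 4: evaluation.* Applying $\pi$ to (B.1) with $r=0$ gives
$$\pi e(q,-q)=\frac1{1+q^2},\qquad\pi t(q,-q)=\frac q{(1+q^2)^2}.$$
Now let $(q,p,r)$ be an ordering of $(\kappa,\kappa,-2\kappa)$, with $\kappa\to\infty$. Call a spanning function of $\mathcal A$ *negligible* if the frequencies $p,q,r$ are carried by three distinct particles. For such a function, the identity $\pi L_0=0$ shows that $\pi=O(\kappa^{-4})$ if $f=1$, and then that $\pi=O(\kappa^{-5})$ if $f$ is linear. Modulo negligible functions of the same degree,
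$$\begin{aligned}J_re(p,q)&\equiv2e(r,-r)-m\,e(p,-p)-m\,e(q,-q),\\J_rt(p,q)&\equiv2t(-r,r)-m\,t(p,-p)-m\,t(-q,q).\end{aligned}$$

We apply the relation $\pi_r(-L_0F)=\pi(J_rF)$ to each line of (B.1). With (B.2), the first two lines give
$$\pi_re(-r)=-\frac m{1+r^2},\qquad\pi_ru(-r)=\frac{2r}{r^2+2}\Big(\frac m{1+r^2}+\frac1{(1+r^2)^2}\Big).$$
The other three lines give
$$\begin{aligned}E:=\pi_re(p,q)&=-\big(mp^{-2}+mq^{-2}+2(m-1)r^{-2}\big)/\Sigma+O(\kappa^{-6}),\\T_+:=\pi_rt_+&=\big((8m-4)r^{-3}-2rE\big)/\Sigma+O(\kappa^{-7}),\\T_-:=\pi_rt_-&=\big(2(p-q)E+2m(q^{-3}-p^{-3})\big)/\Sigma+O(\kappa^{-7}).\end{aligned}$$

Write the contribution of the first two terms of (B.3), including the factor $1/(q^2+2)$, as $Y_5\kappa^{-5}+Y_7\kappa^{-7}+O(\kappa^{-9})$. The coefficients, and the limits of the rescaled quantities, are as follows.

| $(q,p,r)/\kappa$ | $Y_5$ | $Y_7$ | $\kappa^4E$ | $\kappa^5T_+$ | $\kappa^5T_-$ |
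|---|---|---|---|---|---|
| $(1,1,-2)$ | $\frac34m^2$ | $\frac{m-29m^2}{16}$ | $\frac{1-5m}4$ | $\frac{3-12m}4$ | $0$ |
| $(1,-2,1)$ | $0$ | $4m^2-2m$ | $\frac{8-13m}{20}$ | $\frac{93m-48}{50}$ | $\frac{123m-48}{100}$ |
| $(-2,1,1)$ | $-\frac34m^2$ | $\frac{17m^2-4m}8$ | $\frac{8-13m}{20}$ | $\frac{93m-48}{50}$ | $\frac{48-123m}{100}$ |

In the sum of (B.3) over the three rows, the terms of order $\kappa^{-5}$ cancel. The coefficient of $\kappa^{-7}$ is the sum of the contributions of $Y_7$, $E$, $T_+$ and $T_-$, namely
$$\frac{69m^2-39m}{16}+\frac{96m-291m^2}{80}-\frac{(m-1)(27m+18)}{40}+\frac{369m-144}{400}=-\frac{9(m-1)}{100}.$$
Multiplying by $2m$ gives (2.1). ∎

### B.2 Proof of Proposition 2.2

Changing $a$ outside the given balls does not affect the event in the statement. We may therefore assume that $c\leq a\leq C$ everywhere. Construct the system from $N$ Brownian motions and from independent Poisson clocks of rate $C$, one for each ordered pair, by thinning.

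An ancestral line changes label only when a clock rings. During $[n,n+1]$, every line therefore moves by at most $Z_n$, defined as one plus the number of rings, times the largest oscillation of the driving Brownian motions. The $Z_n$ are i.i.d. and have all moments. Moreover, given the past at time $n$, the particles at time $n+1$ have a common ancestor at time $n$ with probability at least $c$. Looking back to the last such interval gives
$$\Big\|\sup_{n\leq t\leq n+1}\operatorname{diam}\mathbf X_t\Big\|_{L^2}\leq C\big(1+e^{-cn}\operatorname{diam}\mathbf X_0\big).\tag{B.4}$$

By the same two observations, with probability tending to one, no line moves by more than $\varepsilon^{-2}$ before time $\varepsilon^{-1}$, and all the particles at that time descend from a single $x^i$.

From then on, couple the system with the one driven by $a_i$, and let $T:=\varepsilon^{-7}$. For the latter system, apply Dynkin's formula to the map $F$ of Lemma 2.1. The predictable bracket of the martingale part grows at rate at most $C(1+\operatorname{diam}\mathbf X_t)^2$. By (B.4) and Doob's inequality,
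$$\mathbb E\sup_{\varepsilon^{-1}\leq t\leq T}\max_j|X^j_t-x^i-\varepsilon^3v_it|\leq C\big(\varepsilon^{-2}+\sqrt T+\varepsilon^4T\big)=o(\varepsilon^{-4}).$$
In particular, this system stays within $\varepsilon^{-5}$ of $x^i$ with probability tending to one. While it does so, the coupling fails at rate at most $N^2\varepsilon^8$, and $N^2\varepsilon^8T\to0$. ∎

### B.3 Proof of Lemma 3.1

Let $\sigma$ be the minimum of $\zeta$, $1$ and the exit time from the ball, and write $H=H(x)$. We have $\mathbb E\sigma\leq H$. Since $\mathbb E|B_\sigma-x|^2=2d\,\mathbb E\sigma$, we also have $\mathbb P(\sigma<\zeta)\leq Cr^{-2}H$.

By the Itô–Tanaka formula, $\Phi_s:=\phi(B_{s\wedge\sigma})$ is a continuous semimartingale. Before $\sigma$, its drift is at least $-M_0\,ds$ and $d\langle\Phi\rangle_s\geq ds/2$. Hence, for $s\leq1$,
$$\mathbb E\Phi_s\leq\mathbb E\Phi_1+M_0\mathbb E\sigma\leq M_1H,\qquad M_1:=CM_0r^{-2}.$$

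Fix $t\leq1$ and let $b:=\sqrt t$. Let $f(u):=u^2$ for $u\leq b$, and $f(u):=2bu-b^2$ for $u>b$. Since $0\leq f'\leq2b$, Itô's formula gives
$$2bM_1H\geq\mathbb Ef(\Phi_t)\geq\frac12\,\mathbb E\int_0^{t\wedge\sigma}\mathbf 1_{\Phi_s<b}\,ds-2bM_0H .$$
By Markov's inequality, $\mathbb E\int_0^t\mathbf 1_{\Phi_s\geq b}\,ds\leq tM_1H/b$. Adding the two estimates gives $\mathbb E[t\wedge\sigma]\leq CM_1H\sqrt t$. Finally,
$$\mathbb P(\zeta>t)\leq\mathbb E[t\wedge\sigma]/t+\mathbb P(\sigma<\zeta)\leq CM_1H/\sqrt t .\qquad∎$$

### B.4 Proof of Lemma 3.2

We may assume that $S(\mathbf x)<\gamma$ and $R(\mathbf x)>1/2$. Let $\theta$ be the first of the following times: $\tau_\infty$, time $1$, and the first time at which $R\leq1/2$, $S\geq\gamma$ or $R=R(\mathbf x)+1$.

Put $\tau_0:=0$. On $\{\tau_k<\theta\}$, let $\ell_k:=(\tau_{k+1}\wedge\theta)-\tau_k$ and $S_k:=S(\mathbf X_{\tau_k})$. Otherwise, set both to zero. Fix $n$, and define
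$$\mathsf T:=\mathbb E[\theta\wedge\tau_n],\qquad\mathsf S:=\mathbb E\sum_{k<n}S_k .$$

*Step 1: a bound on $\mathsf S$.* For a single particle and a stopping time $\sigma\leq\zeta$, the inequality $\zeta\wedge1\leq\sigma+(\zeta-\sigma)\wedge1$ gives $\mathbb EH(B_\sigma)\geq H(B_0)-\mathbb E\sigma$. So, between deaths, $S$ decreases on average at rate at most $N$.

At a death, $S$ increases on average by $1/m$ times its left limit, and it at most doubles. In particular, $S\leq2\gamma$ at time $\theta\wedge\tau_n$. These facts give
$$\mathsf S\leq\gamma+2m(2\gamma+N\mathsf T).\tag{B.5}$$

*Step 2: one interval.* Condition on the past at time $\tau_k<\theta$, and put $s:=MS_k\leq M\gamma\leq1/2$. The remaining lifetimes $\zeta_i$ of the particles are independent, and $\ell_k\leq1\wedge\min_i\zeta_i$. Some particle, say the first, satisfies $\rho>1/2$. By (T), we have $\mathbb P(\zeta_1>t)\leq s/\sqrt t$ for $t\leq1$.

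Suppose first that another particle satisfies $\rho\geq1/4$. Then $\mathbb P(\ell_k>t)\leq s^2/t$, so that
$$\mathbb E\ell_k\leq4s^{3/2},\qquad\mathbb E\sqrt{\ell_k}\leq2s .$$
In this case we set $p_k:=0$.

Otherwise, let $p_k:=\mathbb P(\min_{i\geq2}\zeta_i>4s^2)$. By independence, and since $\mathbb E[\zeta_1\wedge1]\leq\gamma$,
$$\mathbb E\ell_k\leq4s^2+p_k\gamma,\qquad\mathbb E\sqrt{\ell_k}\leq2s+p_k\sqrt\gamma .$$
With probability at least $(p_k-Cs^2)/2$, particle $1$ dies within time $4s^2$, while the others survive for that time and move by less than $1/4$. Then $R\leq1/2$ after this death, so $k$ is the last index with $\tau_k<\theta$. There is at most one last index, and therefore
$$\mathbb E\sum_{k<n}p_k\mathbf 1_{\tau_k<\theta}\leq2+CM^2\gamma\,\mathsf S .$$

*Step 3: summation.* Summing the bounds of Step 2, we obtain
$$\mathsf T\leq CM^{3/2}\gamma^{1/2}\,\mathsf S+2\gamma,\qquad\mathbb E\sum_{k<n}\sqrt{\ell_k}\leq CM\,\mathsf S+2\sqrt\gamma .$$
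If $M^3\gamma$ is a small enough constant, the first bound and (B.5) give $\mathsf T+\mathsf S\leq C\gamma$. Letting $n\to\infty$,
$$\mathbb E\theta\leq C\gamma,\qquad\mathbb E\sum_k\sqrt{\ell_k}\leq C\sqrt\gamma .$$
The increase of $R$ up to $\theta$ is at most the sum, over the intervals, of the largest displacement of a particle. By the Burkholder–Davis–Gundy inequality, its expectation is at most $C\sqrt\gamma$. Hence the probability that $\theta=1$, or that $R$ reaches $R(\mathbf x)+1$ by time $\theta$, is at most $C\sqrt\gamma\leq1/10$. ∎

### B.5 Proof of Proposition 4.2

*Step 1: moving the particles along a curve.* On $\mathsf F$ we have $\psi\geq c\min\{z,y/\omega\}$ and $\operatorname{dist}(\cdot,K_0)\leq y$. Since $A\omega=\varepsilon^{-8}$, it follows that $V\leq C\lambda^{-2}$. The function $\lambda$ is $\frac12$-Lipschitz. Hence the closed ball of radius $\lambda(x)$ around $x$ misses $K_0$, and $V\leq C\lambda(x)^{-2}$ on this ball.

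Suppose that all the particles are within $\lambda(x)/10$ of $x$, and that $|x'-x|\leq\lambda(x)/10$. With probability at least $c$, they stay in $B(x,\lambda(x))$ for a time $\lambda(x)^2$, none dies, and they all end in $B(x',\lambda(x')/10)$.

Iterating, we can move them along a curve with probability at least $e^{-C(1+\mathcal L)}$, where $\mathcal L:=\int\lambda^{-1}\,|dx|$. For a curve of length at most $C$ in $B(0,C)$, this takes a time at most $C$.

*Step 2: entering the forest.* The *margins* of a point of $\mathsf F$ are the numbers
$$s:=\frac yz,\qquad1-s,\qquad\frac{l_j^\pm-y-20z\mp x_j}z .$$
We join $x$ to a point whose margins are all at least $3\omega$.

Suppose that $x\notin P$. One of the constraints defining $P$ is violated at $x$, and each has vertical derivative $1$. So $\operatorname{dist}(x+te_d,P)\geq ct$. The same holds at a point $x^*\in\mathsf F$ with $y=z=1$ and $|x^*|\leq C$, which exists in every chart. Go up from $x$ by a large constant, cross inside $\{y-z\geq1\}$, and come down to $x^*$. Since $\lambda$ is tame at both ends, this curve has $\mathcal L\leq C\log(1/\varepsilon)$.

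We may thus assume that $x\in\mathsf F$, with $y(x)$ tame. Move towards the point with the same coordinates $x_j$, $j\in I$, and with $(y,z)=(z(x)/4,\,z(x)/2)$. After a fraction $t$ of this segment, all the margins are at least $t/4$, and
$$\lambda\geq c\,\varepsilon^8\min\{y(x)+tz(x),\ \omega z(x)\}.$$
We stop at $t=12\omega$, so that $\mathcal L\leq C\varepsilon^{-8}\log(1/\varepsilon)$.

After these moves, all the particles have margins at least $2\omega$, and their diameter is at most $C\varepsilon^{14}z$. It remains to show that the descent from such a configuration succeeds with probability at least $1/2$.

*Step 3: blocks.* Call a configuration *regular* if all its margins are at least $3\omega/2$ and its diameter is at most $z(x^1)/2$. Given a regular configuration, let $r$ be the power of $8$ such that $z(x^1)\in[r,8r)$, and dilate by $A/r$.

Within distance $\varepsilon^9r$ of the particles, the margins exceed $\omega$, so the numerator of $\psi$ is $y+z$. In the dilated units, the rate $V/m$ becomes
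$$\frac{r^2}{m\,z(y+z)}\,(1+\varepsilon U).$$
Freezing $y$ and $z$ in the non-oscillating factors, at the position of a particle, changes this rate by $O(\varepsilon^9)$ on the dilated ball of radius $\varepsilon^{-5}$. So Proposition 2.2 applies.

Each wave with a non-zero amplitude satisfies $|k|/\sqrt{a_0}\geq\kappa/2$, and $\chi(8^nz)=1$ for some $n$. By (2.2), the velocity at a point of the forest is therefore
$$v=-b\,\big(\beta(s)^3e_1+e_2\big),\qquad c\leq b\leq C .$$
The derivatives along $v$ of the three kinds of margin, multiplied by $z$, are respectively
$$b\,(s-\beta^3),\qquad b\,(\beta^3-s),\qquad\text{at least }\ b\,(20-2|\beta|^3)\geq4b .$$
Since $\beta=4s-2$, each of these is at least $b/4$ whenever the corresponding margin is at most $1/4$.

A *block* lasts a time $\varepsilon^{-7}(r/A)^2$, but is cut short if some line moves by $C_*\varepsilon^{10}r$, where $C_*:=2+\sup|v|$. Fix a small constant $\delta$. A block is *good* if the two conclusions of Proposition 2.2 hold, and *bad* otherwise. Along any ancestral line, we have the following.

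- In every block, $\log z$ and the margins truncated at $1$ change by at most $C\varepsilon^{10}$.
- In a good block, $\log z$ decreases by at least $c\varepsilon^{10}$, and every margin that is at most $1/4$ increases by at least $c\varepsilon^{10}$.

These constants do not depend on $\delta$, once $\delta$ is small.

*Step 4: descent.* Run $n_*:=\lceil\exp(\varepsilon^{-9})\rceil$ successive blocks. If a non-regular configuration is reached at the end of a block, declare all the later blocks good. Let $\mathsf b(i,j)$ be the number of bad blocks among the blocks $i+1,\dots,j$.

The conditional probability that a block is bad tends to zero with $\varepsilon$. Hence $\exp(\mathsf b(i,j)-\delta(j-i))$ is a supermartingale in $j$. Outside an event of probability at most $e^{-\delta\varepsilon^{-4}}+n_*e^{-\delta\varepsilon^{-10}}\leq1/2$, we thus have, for all $i<j\leq n_*$,
$$\mathsf b(0,j)\leq\delta j+\delta\varepsilon^{-4},\qquad\mathsf b(i,j)\leq\delta(j-i)+\delta\varepsilon^{-10}.\tag{B.6}$$

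We check by induction that, under (B.6), the configuration is regular at the end of each block. Consider one margin along one line. If it has never exceeded $1/4$ at the end of a block, the first bound shows that it is at least $2\omega-C\delta\varepsilon^6\geq3\omega/2$. Otherwise, apply the second bound from the last time it exceeded $1/4$. This shows that it is at least $1/4-C\delta-C\varepsilon^{10}\geq1/8$.

The second bound also shows that at most $2\delta\varepsilon^{-10}$ consecutive blocks are bad. Each good block provides a common ancestor, and the initial diameter is small. So the diameter is at most $C\delta z(x^1)\leq z(x^1)/2$. This completes the induction.

Finally, by the first bound in (B.6), the particles satisfy $z\leq C\exp(-c\varepsilon^{10}n)$ after $n$ blocks. Summing geometric series, the total displacement and the total time are at most $C$. No particle touches $K_0$, since the margins stay above $\omega$. After $n_*$ blocks, we have $R<1/\Lambda$. ∎

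### B.6 Proof of Lemma 4.3

By monotone convergence, it is enough to consider the part of $\mathcal S(C')$ on which the particles stay in a bounded open set $O$, where $\partial O$ is Lebesgue-null and $\bar O$ misses the limiting set $K_0$. We may then suppress all killing outside $O$.

The hard obstacle becomes $\{v_hg\geq1\}$, where $v_h:=\mathbf 1_{\mathsf F\cap O}/\psi$ is computed in the $h$-th chart. These functions are uniformly bounded and supported in a fixed compact subset of $\{z>0\}$. Away from a closed null set, they converge locally uniformly to the corresponding function $v$ of the limiting chart. The soft killing rate is $v\mu$.

*Step 1: one particle and a smooth coefficient.* Let $w\geq0$ be smooth, with compact support in $\{z>0\}$. Start $B$ from clear points $x_h\to x$, and let $\zeta_h$ be the first time at which $(wg)(B)\geq1$. For $f\in C_b^2$, away from the polar set where $g=\infty$,
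$$\Delta\big(f(1-wg)\big)=\Delta f-fw\mu_h+O(g+|\nabla g|),$$
and the error term is supported in the support of $w$. We use three facts.

- The time integral of the error term tends to zero in $L^1$. This follows from (4.2), because the planar heat kernel at time $s$ has $L^3$ norm $Cs^{-2/3}$.
- The integral $\int_0^t(fw(\mu_h-\mu))(B_s)\,ds$ tends to zero in $L^2$, by (4.2) and the existence of two-time densities. The convergence is locally uniform in $t$, because the integrand is bounded.
- For each $t\geq0$, the variable $(wg)(B_t)$ tends to zero in probability. For $t=0$, this holds because $x_h$ is clear.

By Itô's formula, the process
$$f(B_t)\mathbf 1_{t<\zeta_h}-f(x_h)-\int_0^{t\wedge\zeta_h}(\Delta f-w\mu f)(B_s)\,ds$$
therefore differs from a centred martingale by $o(1)$ in $L^1$, for each $t$. So every limit point of the law of $(B,\zeta_h)$ solves the martingale problem of Brownian motion killed at rate $w\mu$. This problem is well posed. Hence the lifetime and the path up to the lifetime converge jointly in law.

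*Step 2: one particle and the actual obstacle.* Choose smooth functions $w^-\leq w^+$ as in Step 1, with a common bound, such that $w^-\leq v_h\leq w^+$ for small $h$ and $\int(w^+-w^-)$ is as small as we wish. The hard lifetime lies between the lifetimes associated with $w^+$ and $w^-$. The two limiting lifetimes can be coupled so that they differ before time $t$ with probability at most
$$\mathbb E\int_0^t\big((w^+-w^-)\mu\big)(B_s)\,ds,$$
which is arbitrarily small. The conclusion of Step 1 thus holds for the actual obstacle, with limiting rate $v\mu$.

*Step 3: the particle system.* Up to the first death, the particles are independent, and their limiting lifetimes have no finite atom. So the first death time, the label of the dying particle and the paths up to that time converge jointly in law.

At that time the survivors are clear, with probability tending to one. Indeed, the lifetime of one particle is independent of the Brownian paths of the others, and it is bounded away from zero in probability. At a time bounded away from zero, a Brownian motion has a bounded density.

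The new particle is placed on a survivor, so the argument can be iterated. For each $k$, the system up to its $k$-th death converges in law on bounded time intervals. The soft system has bounded rates, so it has finitely many deaths before time $C'$. The event under consideration is defined by open conditions, and the portmanteau theorem completes the proof. ∎
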